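# The optimal target dimension of a convex union

Claude

*Autonomous unpublished manuscript*

**Abstract**
Random projection preserves the distances in a convex union up to an additive error $\varepsilon$ once the target dimension exceeds the squared Gaussian width divided by $\varepsilon^2$. We determine how many dimensions are really needed, for each convex set and among all maps, linear or not. Up to universal constants the answer is the local metric entropy at scale $\varepsilon$, with no factor $\varepsilon^{-2}$, when a distance $\rho$ may be in error by $\varepsilon\sqrt{\log(e+\rho/\varepsilon)}$. Some power of this logarithm is unavoidable. The proof has two parts. (i) For an arbitrary set, a nonlinear correction of a random projection replaces the Gaussian width by Sudakov's lower bound for it. (ii) After projecting out a subspace whose dimension is of the order of the local entropy, the entropy of a convex set decays like $t^{-2}\log t$ at all coarser scales $t\varepsilon$. It follows that the minimax risk of estimation over a convex set is determined by how far its dimension can be reduced.

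**Keywords** Dimensionality reduction · Convex unions · Local entropy · Instance optimality

## 1 Introduction

Let $\mathbb S_1,\dots,\mathbb S_m$ be compact subsets of the ball of radius $b$ about the origin of $\mathbb R^d$. Reeve, Kabán and Bootkrajang (2024) model heterogeneous data and heterogeneous ensembles by the convex union

$$\overline{\mathbb S}:=\operatorname{conv}\Big(\bigcup_{j\in[m]}\mathbb S_j\Big).\tag{1}$$

Their measure of complexity is the Gaussian width $\mathfrak G(S):=\mathbb E\sup_{x\in S}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. Their Theorem 1 implies

$$\mathfrak G(\overline{\mathbb S})\le\max_j\mathfrak G(\mathbb S_j)+b\big(\sqrt{2\log m}+\sqrt{\pi/2}\big).\tag{2}$$

In dimensionality reduction one seeks a map $f:S\to\mathbb R^k$ for which

$$\operatorname{err}_f(x,y):=\big|\,|f(x)-f(y)|-|x-y|\,\big|$$

is small for all pairs. Random projection (RP) achieves error $\varepsilon$ with $k$ of order $\mathfrak G(S)^2/\varepsilon^2$ (Liaw et al. 2017). This can be very wasteful, since a $D$-dimensional ball needs only $D$ coordinates however small $\varepsilon$ is. Which quantity gives the dimension that a particular convex union requires?

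In statistical learning the corresponding question has an answer. Global widths give rates of order $n^{-1/2}$, whereas the optimal rate over a convex set is governed by its local entropy (Neykov 2022). Reeve et al. stress that both tasks can be bounded with the same tools. Are their optimal solutions also governed by the same quantity?

We show that they are. Convexity is what makes this possible, and the statement is false without it.

### 1.1 Related work

Guarantees for RP in terms of the Gaussian width are due to Gordon (1988), Klartag and Mendelson (2005) and Liaw et al. (2017). Reeve et al. (2024) refined them to individual elements of a convex union. Optimality among all maps is known in the worst case over $n$-point sets. There the answer is $\min\{d,n,\varepsilon^{-2}\log(2+\varepsilon^2n)\}$, by Larsen and Nelson (2017), Alon and Klartag (2017) and Jain (2026). These lower bounds concern specially constructed sets.

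Local entropy is the doubling dimension above a given scale. Doubling dimension controls embeddings of snowflaked distances (Bartal et al. 2011; Gottlieb and Krauthgamer 2015), but not bi-Lipschitz embeddings of the distances themselves (OpenAI 2026). Global entropy controls encodings with constant Lipschitz bounds (Cohen et al. 2022). An additive guarantee asks for more, because long distances must be preserved to high relative precision. For general sets this has a polynomial cost. Indeed $n$ orthonormal vectors have entropy $\log n$, yet they need dimension $\Omega(\varepsilon^{-2}\log n/\log(1/\varepsilon))$ when $\varepsilon>n^{-1/2}$ (Alon 2003).

Regular decay of covering numbers is a theme of convex geometry (Pisier 1989; Milman and Szarek 2000). The result closest to our Theorem 1 is that of Paouris and Pathak (2026); see also Bizeul (2026). They show that each convex body in $\mathbb R^d$ has a volume-normalised affine image whose entropy at scale $t\ge2$ is $O(d\,t^{-2}\log t)$. This is the rate of the cross-polytope (Schütt 1984). That estimate involves the ambient dimension and a change of metric, and we can afford neither.

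### 1.2 Contributions

Write $h_K(\varepsilon)$ for the local entropy of a compact convex set $K$ (Definition 1). Let $k_K(\varepsilon)$ be the least $k$ for which some map $f:K\to\mathbb R^k$ satisfies

$$\operatorname{err}_f(x,y)\le\varepsilon\sqrt{\log\big(e+|x-y|/\varepsilon\big)}\qquad\text{for all }x,y\in K.\tag{3}$$

Our main result (Theorem 3) is that, with universal constants,

$$\tfrac13\,h_K(4\varepsilon)\le k_K(\varepsilon)\le C\,h_K(c\varepsilon).$$

It rests on two results.

- The entropy of a convex set decays at the rate $t^{-2}\log t$ once a subspace of dimension $O(h_K(\varepsilon))$ is projected out (Theorem 1). Neither the ambient dimension nor the diameter appears.
- Every bounded set embeds with an additive error governed by its worst single scale. The sum over scales that chaining produces for RP can be removed (Theorem 2).

We draw the following conclusions.

- For a uniform error $\varepsilon$, the optimal dimension of every convex set is determined up to one logarithm of its local entropy (Corollary 1). The logarithm in (3) cannot be dropped, even for a simplex (Proposition 1).
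- Low-entropy components of a convex union cost only their local entropies, with no factor $\varepsilon^{-2}$ (Corollary 2).
- The minimax risk over $K$ from $n$ observations is of order $\inf_\varepsilon\{\varepsilon^2+k_K(\varepsilon)/n\}$ (Corollary 3).

## 2 Theory

The letters $C,c$ denote positive universal constants that may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm and $\langle A,B\rangle=\operatorname{tr}A^\top B$. For a random vector, $\|V\|_2^2=\mathbb E|V|^2$, and for a function on $\mathbb R^d$ we write $\|u\|_2=\|u(g)\|_2$. A set is $r$-separated if its distinct points are at distance greater than $r$. The largest size of an $r$-separated subset of $S$ is $M(S,r)$.

**Definition 1** *(Local entropy)* For a compact convex set $K$ and $r>0$, let
$$h_K(r):=\sup_{x\in\mathbb R^d}\log M\big(K\cap B(x,2r),\,r\big).$$

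Shrinking a separated set towards a point of $K$ shows that $h_K$ is non-increasing. By induction on $j\ge1$,

$$M\big(K\cap B(x,2^jr),r\big)\le e^{jh_K(r)}.\tag{4}$$

In particular, that many balls of radius $r$ cover $K\cap B(x,2^jr)$. Also, either $h_K(r)\ge\log2$ or $\operatorname{diam}K\le r$.

**Example 1** *(Simplex)* Let $K_n=\operatorname{conv}\{0,e_1,\dots,e_n\}$. By Maurey's sampling argument, each point of $K_n$ is within $q^{-1/2}$ of an average of $q$ vertices. Hence $h_{K_n}(2/\sqrt q)\le\log\binom{n+q}{q}\le q\log(e+en/q)$.

**Lemma 1** *(Differences and contractions)* If $K$ is compact and convex and $\|A\|\le1$, then $h_{A(K-K)}(8\varepsilon)\le10h_K(\varepsilon)$.

**Proof** Give $K\times K$ the maximum of the two Euclidean distances. The map $\phi(x,y)=A(x-y)$ is then 2-Lipschitz. Fix $z$ and consider the convex set $K'=\{\xi\in K\times K:|\phi(\xi)-z|\le16\varepsilon\}$. Let $\xi_1,\dots,\xi_n\in K'$ have $8\varepsilon$-separated images, and let $W$ be a maximal $32\varepsilon$-separated subset of $K'$.

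The $n|W|$ points $\frac{15}{16}\xi_i+\frac1{16}w$, $w\in W$, lie in $K'$ and are $2\varepsilon$-separated. For equal $i$ this follows from the choice of $W$. For different $i$ their images are more than $7.5\varepsilon-2\varepsilon$ apart. By (4), $K'$ is covered by $|W|e^{10h_K(\varepsilon)}$ balls of radius $\varepsilon$, so $n\le e^{10h_K(\varepsilon)}$. □

We use three standard facts about mutual information. Here $V$ takes finitely many values in $\mathbb R^d$, and $g,Z$ are standard Gaussian vectors.

- **(F1)** For any coupling, $\mathbb E\langle g,V\rangle\le\|V\|_2\sqrt{2I(g;V)}$. This holds because a law with mean $a$ has relative entropy at least $|a|^2/2$ with respect to the standard Gaussian.
- **(F2)** Let $g=\tau Z+\sqrt{1-\tau^2}Z'$, where $Z'$ is standard Gaussian and independent of $(Z,V)$. Then $I(g;V)\le\tau^2I(Z;V)$. This is entropy decay along the Ornstein–Uhlenbeck semigroup (Bakry et al. 2014, Theorem 5.2.1). We call such a pair $(g,Z)$ $\tau$-correlated.
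- **(F3)** For $V$ independent of $Z$, put $\mathcal I(V)=I(V;V+Z)$ and $\Sigma=\mathbb E\operatorname{Cov}(V\mid V+Z)$. For symmetric $H$, the derivative of $\mathcal I(V+tHV)$ at $t=0$ is $\langle H,\Sigma\rangle$ (Palomar and Verdú 2006).

### 2.1 Gaussian couplings over convex sets

A point of a convex set may be strongly correlated with $g$ even when the local entropy is small. The next lemma shows that a single Lipschitz map $u$ accounts for this correlation. Its proof perturbs a near-optimiser, in the manner of the cavity method (Aizenman et al. 2003).

**Lemma 2** *(A common shift)* Let $L\ni0$ be compact and convex, with $h_L(1)\le h$ and $h\ge1$. Let $a_0>0$. There is a bounded 2-Lipschitz map $u:\mathbb R^d\to\mathbb R^d$, the gradient of a convex function, with $\|u\|_2^2\le Ch$ and the following property. For each $a\in[a_0,\sqrt h]$ and each finitely valued $Y\in aL$, coupled in any way with $g$,

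$$\mathbb E\langle g-u(g),Y\rangle\le\tfrac1{32}\big(\mathbb E|Y|^2+I(g;Y)\big)+Ca\sqrt h.\tag{5}$$

**Proof** Put $\eta=1/64$. Let $\Lambda\ge\sqrt h$, let $U\in\Lambda L$ be finitely valued and coupled with $g$, and write $x=\|U\|_2$. Round $U$ to a nearest point $U'$ of a maximal $\Lambda$-separated subset of $\Lambda L$.

Set $j=\lfloor|U'|/\Lambda\rfloor+1$. The Shannon entropy of $j$ is at most $\mathbb Ej$. Given $j$, (4) leaves at most $e^{jh}$ values for $U'$. Thus $I(g;U')\le2h\,\mathbb Ej\le2\Lambda(x+2\Lambda)$. Apply (F1) to $U'$ and to $U-U'$, and then Young's inequality:

$$\mathbb E\langle g,U\rangle\le2\sqrt\Lambda\,(x+2\Lambda)^{3/2}+\Lambda\sqrt{2I(g;U)}\le\eta x^2+\eta I(g;U)+C_1\Lambda^2,$$

where $C_1\ge1$ is universal. Write $\bar u(g)=\mathbb E[U\mid g]$ and define

$$F(U):=\mathbb E\langle g,U\rangle-\eta\big(\|\bar u\|_2^2+\mathbb E|U|^2+I(g;U)\big)\le C_1\Lambda^2-\eta\|\bar u\|_2^2.$$

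Choose $(\Lambda,U)$ within $\zeta=\min\{1,a_0\sqrt h\}$ of the supremum of $F(U)-2C_1\Lambda^2$.

We may assume that $\bar u$ is a Lipschitz gradient. To see this, let $\mu_0$ be the law of $U$. Replace the conditional law of $U$ given $g=z$ by the unique maximiser of

$$\mu\mapsto\langle z,\bar\mu\rangle-\eta\Big(|\bar\mu|^2+\int|y|^2d\mu+\mathrm{KL}(\mu\|\mu_0)\Big),$$

where $\bar\mu$ is the mean of $\mu$. The average of the last term bounds the mutual information from above, with equality for the original coupling. So $F$ does not decrease. The new $\bar u$ is the gradient of the conjugate of a $2\eta$-strongly convex function. Hence $u:=4\eta\bar u$ is a bounded 2-Lipschitz gradient of a convex function.

Comparison with the pair $(\sqrt h,0)$ gives $C_1\Lambda^2+\eta\|\bar u\|_2^2\le3C_1h$. Thus $\Lambda^2\le3h$ and $\|u\|_2^2\le Ch$.

Given $Y$, make it conditionally independent of $U$ given $g$. Convexity gives $U+Y\in(\Lambda+a)L$, and $I(g;U+Y)\le I(g;U)+I(g;Y)$. Expanding the two squares in $F$,

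$$F(U+Y)-F(U)\ge\mathbb E\langle g-u(g),Y\rangle-2\eta\,\mathbb E|Y|^2-\eta I(g;Y).$$

By near-optimality, the left side is at most $2C_1(2\Lambda a+a^2)+\zeta\le Ca\sqrt h$. □

The second lemma says that, against a weakly correlated monotone map, $u$ behaves like its linear part. Running the Gaussian for a time inversely proportional to a logarithm is an idea from stochastic localisation (Eldan and Lehec 2014).

**Lemma 3** *(Linearisation)* Let $u,y:\mathbb R^d\to\mathbb R^d$ be bounded Lipschitz gradients of convex functions, with $u$ 2-Lipschitz. Put $J=\mathbb E\nabla u(g)$ and $\Sigma=\mathbb E\nabla y(g)$. Then $\|J\|_F\le\|u\|_2$. Moreover, if $q\in\mathbb N$, $\tau=1/(200\sqrt q)$ and $(g,Z)$ is $\tau$-correlated, then

$$\mathbb E\langle u(g)-\mathbb Eu(g),y(Z)\rangle\le\tau\Big(\langle J,\Sigma\rangle+\tfrac18\operatorname{tr}\Sigma+e^{-q}\|u\|_2\|y\|_2\Big).$$

We defer the proof to the Appendix.

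### 2.2 Entropy decay at coarse scales

**Theorem 1** *(Dimension-free entropy decay)* For every compact convex $K\subset\mathbb R^d$ and $\varepsilon>0$ there is a subspace $E$ with $\dim E\le Ch_K(\varepsilon)$ such that the orthogonal projection $P$ onto $E^\perp$ satisfies

$$\log M(PK,t\varepsilon)\le C\,h_K(\varepsilon)\,\frac{\log t}{t^2}\qquad\text{for all }t\ge C.$$

We shrink $K$ as little as possible subject to capacity constraints on a Gaussian channel, one for each signal strength. Lemmas 2 and 3 show that a single low-dimensional subspace can relieve all the tight constraints at once. Hence only a few directions were shrunk substantially.

**Proof of Theorem 1** If $h_K(\varepsilon)=0$, take $E=\{0\}$. Otherwise rescale so that $\varepsilon=1/8$, and put $h=10h_K(1/8)\ge1$. Fix a finite 1-net $\mathcal N\subset K$.

*Step 1: the extremal contraction.* For $0<s\le\sqrt h$ let

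$$\ell(s)=\log(e\sqrt h/s),\qquad p(s)=C_0\,s\sqrt{h\ell(s)},$$

where $C_0\ge1$ is a universal constant fixed in Step 2. Note that $sp'(s)\ge p(s)/2$. Call a $d\times d$ matrix $A$ feasible if $\|A\|\le1$ and

$$\mathcal I(sAX)\le p(s)\quad\text{for all }s\in(0,\sqrt h]\text{ and all laws }\mu\text{ of }X\in\mathcal N.\tag{6}$$

We have $\mathcal I(sAX)\le\frac12s^2\|A\|^2(\operatorname{diam}K)^2$. So small multiples of the identity are feasible, and (6) is automatic for $s$ below some $s_0>0$. The feasible set is compact. Choose a feasible $A$ maximising $|\det A|$.

By Lemma 1, Lemma 2 applies to $L=A(K-K)$. We use it with
$$a_0=\inf_{s_0\le s\le\sqrt h}\frac{s}{200\sqrt{\lceil\ell(s)\rceil}}.$$
Let $u$ be the resulting map and $J=\mathbb E\nabla u(g)$, so $0\preceq J\preceq2\,\mathrm{Id}$. Let $\Pi$ be the spectral projection of $J$ for the eigenvalues above $1/4$. Then $\operatorname{rank}\Pi\le16\|J\|_F^2\le Ch$.

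*Step 2: tight constraints.* Suppose that equality holds in (6) at $(\mu,s)$, with $s\ge s_0$. Put $V=sAX$, let $\Sigma$ be as in (F3), and let $w=\operatorname{tr}\Sigma$. We claim that

$$\langle\Pi,\Sigma\rangle\ge w/8>0.\tag{7}$$

Since (6) holds at all smaller values of $s$, comparing left derivatives and using (F3) gives $w\ge sp'(s)\ge p(s)/2$.

Draw $X'$ from the posterior law of $X$ given $V+Z$, using fresh randomness. Let $Y_0=sA(X'-X)\in sL$ and $y_X(Z)=\mathbb E[Y_0\mid X,Z]$. For fixed $X$, the map $y_X$ is the gradient of a convex function, and its Jacobian is the posterior covariance of $V$. Hence $\mathbb E\nabla y_X(Z)=\Sigma$, and Gaussian integration by parts gives $\mathbb E\langle Z,Y_0\rangle=w$.

Given $V+Z$, the variables $X,X'$ are independent with the same law. Therefore $\mathbb EY_0=0$, $\mathbb E|y_X(Z)|^2=w$ and $\mathbb E|Y_0|^2=2w$. Finally,

$$I(Z;Y_0)\le I(Z;X'\mid X)\le\mathbb E\,\mathrm{KL}(P_{X'\mid X,Z}\|\mu)=\mathcal I(V)\le2w.$$

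Take $q=\lceil\ell(s)\rceil$ and $\tau=1/(200\sqrt q)$. Let $g$ be $\tau$-correlated with $Z$, again using fresh randomness, and set $Y=\tau Y_0\in\tau sL$. By (F2), $I(g;Y)\le2\tau^2w$. Thus (5) reads

$$\tau^2w-\mathbb E\langle u(g),Y\rangle\le\tau^2w/8+C\tau s\sqrt h.$$

Apply Lemma 3 conditionally on $X$ and average. Since $\mathbb EY_0=0$ and $e^{-q}\le s/\sqrt h$,

$$\mathbb E\langle u(g),Y\rangle\le\tau^2\big(\langle J,\Sigma\rangle+w/8+Cs\sqrt w\big).$$

Together these give

$$\tfrac34w\le\langle J,\Sigma\rangle+Cs\sqrt w+Cs\sqrt{h\ell(s)},$$

with $C$ independent of $C_0$. Now $w\ge\frac12C_0s\sqrt{h\ell(s)}\ge\frac12C_0s^2$. For $C_0$ large, the last two terms therefore total at most $w/4$. So $\langle J,\Sigma\rangle\ge w/2$, and (7) follows from $J\preceq\frac14\mathrm{Id}+2\Pi$.

*Step 3: few directions are shrunk.* Let $\Pi_0$ project onto the left singular vectors of $A$ with singular values below $1/2$. Put

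$$H=\tfrac1{16}\Pi_0-\Pi,\qquad A_t=(\mathrm{Id}+2tH)^{1/2}A.$$

For small $t>0$ we have $A_t^\top A_t\preceq A^\top(\mathrm{Id}+t\Pi_0/8)A\preceq\mathrm{Id}$.

The function $\mathcal I(sA_tX)$ and its $t$-derivative, given by (F3), are jointly continuous in $(t,\mu,s)$. The pairs $(\mu,s)$ with $s_0\le s\le\sqrt h$ form a compact set. At each tight pair the derivative at $t=0$ is $\langle H,\Sigma\rangle\le-w/16<0$, by (7). So for small $t$, (6) persists in a neighbourhood of the tight pairs. Elsewhere it persists because it has uniform slack.

Thus $A_t$ is feasible for small $t>0$, and maximality of $|\det A|$ forces $\operatorname{tr}H\le0$. That is, $\operatorname{rank}\Pi_0\le16\operatorname{rank}\Pi\le Ch$. Let $E$ be spanned by the right singular vectors of $A$ with singular values below $1/2$. Then $\dim E\le Ch$ and $|Px|\le2|Ax|$ for all $x$.

*Step 4: from capacity to entropy.* Suppose $p=p(s)\ge1$, and put $r=8\sqrt p/s$. We claim that $\log M(A\mathcal N,r)\le4p$. If not, let $AX$ be uniform on $\lceil e^{4p}\rceil$ points that are $r$-separated. Nearest-neighbour decoding from $sAX+Z$ fails with probability at most $2e^{4p}e^{-s^2r^2/8}\le1/4$. Fano's inequality then gives $\mathcal I(sAX)\ge3p-\log2>p$, contradicting (6).

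Write $s=\sqrt h/v^2$ with $v\ge1$. Then $r=8\sqrt{C_0}\,v\,\ell(s)^{1/4}$ and $pr^2=64C_0^2h\ell(s)\le Ch\log r$. As $v$ grows, $r$ increases and $p$ decreases to zero. Let $r_*$ be the value of $r$ at which $p=1$. We have shown that

$$\log M(AK,2r)\le\log M(A\mathcal N,r)\le4p\le Ch\,r^{-2}\log r\qquad(8\sqrt{C_0}\le r\le r_*).$$

In particular $M(AK,2r_*)<55$, so convexity gives $\operatorname{diam}AK\le110r_*$. The bound on $\log M(AK,2r)$ therefore extends to all $r\ge r_*$, with a larger constant. Finally, $M(PK,4r)\le M(AK,2r)$. □

## 3 Dimension reduction at the optimal rate

### 3.1 Arbitrary sets

Call a non-decreasing function $\omega:[1,\infty)\to[1,\infty)$ a *profile* if $\omega(1)=1$ and $\omega(\lambda t)\le\sqrt\lambda\,\omega(t)$ for $\lambda,t\ge1$. We need two profiles, $\omega\equiv1$ and $\omega(t)=\sqrt{\log(et)}$.

**Theorem 2** *(Embedding without a sum over scales)* Let $S\subset\mathbb R^d$ be bounded and let $\omega$ be a profile. Suppose that $\log M(S,t\varepsilon)\le h\,\omega(t)^2/t^2$ for all $t\ge1$. Then for every integer $k\ge Ch$ there is $f:S\to\mathbb R^k$ with

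$$\operatorname{err}_f(x,y)\le C\varepsilon\,\omega\big(1+|x-y|/\varepsilon\big)\qquad\text{for all }x,y\in S.$$

In particular, for every $k\ge1$ there is $f:S\to\mathbb R^k$ with

$$\sup_{x,y\in S}\operatorname{err}_f(x,y)\le\frac C{\sqrt k}\,\sup_{r>0}r\sqrt{\log M(S,r)}.\tag{8}$$

By Sudakov's inequality, the supremum on the right of (8) is at most $C\mathfrak G(S)$. It can be smaller by an unbounded factor. For example, the ellipsoid with semi-axes $i^{-1/2}$, $i\le d$, has width of order $\sqrt{\log d}$, while this supremum stays bounded.

Under RP, each fine link of a chain has a spurious correlation with the coarse links, and these errors add up. We remove them by moving each projected link slightly. Choosing a vector with prescribed inner products is also the basic step in terminal embeddings (Mahabadi et al. 2018; Narayanan and Nelson 2019). Here the corrections must in addition vary slowly from point to point, and the following lemma ensures this.

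**Lemma 4** *(Extension by local averages)* Let $\mathcal N\subset\mathbb R^d$ be finite and let $\psi:\mathcal N\to\mathbb R^k$ be $\lambda$-Lipschitz. There are probability measures $(\mu_x)_{x\in\mathbb R^d}$ on $\mathcal N$ such that $\int|x-a|^2d\mu_x(a)\le3\operatorname{dist}(x,\mathcal N)^2$ and $x\mapsto\int\psi\,d\mu_x$ is $\sqrt5\lambda$-Lipschitz.

**Proof** Scale $\psi$ so that $\lambda=1$, and extend it to a 1-Lipschitz map on $\mathbb R^d$ by Kirszbraun's theorem. Let $\mu_x$ minimise

$$\int|x-a|^2d\mu+\Big|\int a\,d\mu-x\Big|^2+\Big|\int\psi\,d\mu-\psi(x)\Big|^2.$$

Comparison with the point mass at a nearest point proves the first claim. Up to terms independent of $\mu$, the objective equals
$$\int|a|^2d\mu+\Big|\int(a,\psi(a))\,d\mu-(2x,\psi(x))\Big|^2.$$
So $\int(a,\psi(a))\,d\mu_x$ is the image of $(2x,\psi(x))$ under the proximal map of a fixed convex function. Proximal maps are 1-Lipschitz, which proves the second claim. □

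**Proof of Theorem 2** Take $\varepsilon=1$. Put $r_l=25^l$, $\delta_l=\omega(r_l)/r_l$ and $p_l=h\delta_l^2$, so that $\delta_0=1$ and $\delta_{l+1}\le\delta_l/5$. Choose nested sets $\mathcal N_0\supset\dots\supset\mathcal N_N$, where $\mathcal N_l$ is a maximal $r_l$-separated subset of $S$ and $\mathcal N_N$ is the first singleton. Let $\mathcal D_l$ be the set of nonzero differences of points of $\mathcal N_l$. For $l<N$ we have $\log2\le\log|\mathcal N_l|\le p_l$ and $p_l\ge25p_{l+1}$. Hence

$$\sum_{l<N}|\mathcal D_l|e^{-10p_l}<1/200.\tag{9}$$

*Step 1: correcting one link.* We claim that there are a $k\times d$ matrix $R$ and odd maps $\kappa_l:\mathcal D_l\cup\{0\}\to\mathbb R^k$ such that, for all $l,j$, all $v\in\mathcal D_l$ and all $v'\in\mathcal D_j$,

$$|Rv|\le2|v|,\qquad|\kappa_l(v)|\le\delta_l|v|,\qquad\big|\langle Rv+\kappa_l(v),Rv'\rangle-\langle v,v'\rangle\big|\le\delta_j|v||v'|.\tag{10}$$

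The last bound carries $\delta_j$ even when $j$ is much larger than $l$.

By homogeneity we may normalise $v$ and $v'$ to unit length. Let $R$ have independent $N(0,1/k)$ entries. Fix $v\in\mathcal D_l$, write $v'_\perp=v'-\langle v,v'\rangle v$, and define

$$\mathcal Z_v=\Big\{z\in\mathbb R^k:\ |\langle z,Rv'_\perp\rangle|\le\sqrt{20p_j/k}\,|Rv'_\perp|\ \text{ for all }j\text{ and }v'\in\mathcal D_j\Big\}.$$

This closed symmetric convex set is independent of $Rv$. By (9), it contains $Rv$ with conditional probability at least $1/2$. By Gaussian concentration, with probability at least $1-3e^{-10p_l}$, both $\operatorname{dist}(Rv,\mathcal Z_v)$ and $\big||Rv|-1\big|$ are at most $C\sqrt{p_l/k}$. By (9) again, some $R$ has these properties for all $l$ and $v$.

Let $z$ be the point of $\mathcal Z_v$ nearest to $Rv$, and set $\kappa_l(v)=z/\langle z,Rv\rangle-Rv$. Then $\langle z,Rv\rangle=1+O(\delta_l\sqrt{h/k})$ and $|\kappa_l(v)|=O(\delta_l\sqrt{h/k})$. Also

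$$\langle Rv+\kappa_l(v),Rv'\rangle-\langle v,v'\rangle=\langle z,Rv'_\perp\rangle/\langle z,Rv\rangle,$$

and $|Rv'_\perp|\le4$. So (10) holds once $k\ge Ch$.

For $v$ at level $l$ and $v'$ at level $j$, define the symmetric expression

$$T(v,v')=\langle Rv,Rv'\rangle-\langle v,v'\rangle+\langle\kappa_l(v),Rv'\rangle+\langle Rv,\kappa_j(v')\rangle.$$

By (10), $|T(v,v')|\le3\delta_{\max(l,j)}|v||v'|$.

*Step 2: the map.* We define $200\delta_l$-Lipschitz maps $\psi_l:\mathcal N_l\to\mathbb R^k$ by downward induction, starting from $\psi_N=0$. Apply Lemma 4 to $\psi_{l+1}$ to obtain measures $\mu_{l,x}$ on $\mathcal N_{l+1}$. For $x\in\mathcal N_l$ set

$$\psi_l(x)=\int\psi_{l+1}(a)\,d\mu_{l,x}(a)+\int\kappa_l(x-a)\,d\mu_{l,x}(a).$$

The first integral has Lipschitz constant at most $200\sqrt5\,\delta_{l+1}\le90\delta_l$. The second has norm at most $\sqrt3\,\delta_lr_{l+1}$, so it is $87\delta_l$-Lipschitz on the $r_l$-separated set $\mathcal N_l$. This completes the induction. Define $f(x)=Rx+\psi_0(x)$ on $\mathcal N_0$.

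*Step 3: the error.* Take distinct $x,y\in\mathcal N_0$. Put $D=x-y$ and choose $n\le N$ with $r_n<|D|\le r_{n+1}$. Let $X_0=x$ and $X_{l+1}\sim\mu_{l,X_l}$, and define $Y_l$ from $y$ in the same way.

Then $D=\sum_iv_i$, where the terms are $X_n-Y_n$ at level $n$, and $X_l-X_{l+1}$ and $Y_{l+1}-Y_l$ at each level $l<n$. A term at level $l$ has $\|v_i\|_2\le Cr_l$. Let $\kappa$ be the sum of the corrections $\kappa_l(v_i)$, each taken at the level of its term. Unrolling the recursion gives

$$\Delta:=\psi_0(x)-\psi_0(y)=\mathbb E\kappa+\xi,\qquad\xi=\mathbb E\big[\psi_n(X_n)-\psi_n(Y_n)-\kappa_n(X_n-Y_n)\big].$$

Consequently

$$|f(x)-f(y)|^2-|D|^2=\mathbb E\sum_{i,i'}T(v_i,v_{i'})+2\langle\xi,RD\rangle+|\Delta|^2.$$

Each of the three terms is at most $C\omega(r_n)r_n$ in absolute value:

- The first is bounded by $C\sum_{l\le j\le n}\delta_jr_jr_l$, and $\delta_jr_j=\omega(r_j)$.
- For the second, $|\xi|\le C\delta_nr_n=C\omega(r_n)$ and $|RD|\le2|D|$.
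- For the third, $|\Delta|\le C(n+1)\omega(r_n)$ and $(n+1)^2\omega(r_n)\le(n+1)^25^n\le r_n$.

Dividing by $|D|$ gives $\operatorname{err}_f(x,y)\le C\omega(|D|)$. Extend $f$ to $S$ by rounding to a nearest point of $\mathcal N_0$, which changes distances by at most 2. For (8), take $\omega\equiv1$, $h=k/C$ and $\varepsilon=h^{-1/2}\sup_rr\sqrt{\log M(S,r)}$. □

### 3.2 Convex sets

We can now prove the main result. Recall that $k_K(\varepsilon)$ is the least dimension in which (3) can be achieved.

**Theorem 3** *(Optimal target dimension)* There are universal constants $C,c>0$ such that, for every $d$, every compact convex $K\subset\mathbb R^d$ and every $\varepsilon>0$,

$$\tfrac13\,h_K(4\varepsilon)\le k_K(\varepsilon)\le C\,h_K(c\varepsilon).$$

The lower bound is a volume count inside one small ball. The theorem says that, for convex sets, this count is the only obstruction to preserving all distances, however long.

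**Proof** Suppose that $\operatorname{err}_f\le r/2$ for all pairs at distance at most $4r$. An $r$-separated subset of a ball of radius $2r$ is then mapped to an $r/2$-separated set of diameter at most $9r/2$. Comparing volumes, it has at most $19^k<e^{3k}$ points, so $k\ge h_K(r)/3$. Condition (3) allows $r=4\varepsilon$, because $\sqrt{\log(e+16)}<2$.

For the upper bound, apply Theorem 1 at a scale $\varepsilon'$. The set $PK$ satisfies the hypothesis of Theorem 2 at scale $C\varepsilon'$, with $h=Ch_K(\varepsilon')$ and $\omega(t)=\sqrt{\log(et)}$. Let $f_1$ be the resulting map, and set

$$f(x)=\big(x-Px,\ f_1(Px)\big).$$

The target dimension is at most $Ch_K(\varepsilon')$. Since $\beta\mapsto\sqrt{\alpha^2+\beta^2}$ is 1-Lipschitz,

$$\operatorname{err}_f(x,y)\le\operatorname{err}_{f_1}(Px,Py)\le C\varepsilon'\sqrt{\log(e+|x-y|/\varepsilon')}.$$

This implies (3) when $\varepsilon'=c\varepsilon$ and $c$ is small enough. □

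**Corollary 1** *(Uniform error)* Let $k^\infty_K(\varepsilon)$ be the least dimension in which some map has $\operatorname{err}_f\le\varepsilon$ on all of $K\times K$. With $h=h_K(c\varepsilon)$,

$$\tfrac13h_K(2\varepsilon)\le k_K^\infty(\varepsilon)\le Ch\log(e+h).$$

**Proof** The lower bound is the volume count above. Apply Theorem 1 at scale $c\varepsilon$. An entropy is either zero or at least $\log2$, so $\log M(PK,tc\varepsilon)$ vanishes unless $t^2\le Ch\log t$. In that range $\log t\le C\log(e+h)$. Now use Theorem 2 with $\omega\equiv1$, and define $f$ as before. □

The next result shows that a logarithm is needed in both statements.

**Proposition 1** *(The simplex)* For all large $n$, every map $f:K_n\to\mathbb R^k$ with $k\le n/4$ satisfies
$$\sup_{x,y\in K_n}\operatorname{err}_f(x,y)\ge c\,(\log n)^{1/20}/\sqrt n.$$

The proof is in the Appendix. By Example 1, $h_{K_n}(A/\sqrt n)$ is an arbitrarily small fraction of $n$ when the constant $A$ is large. So Theorem 3 becomes false, whatever its constants, if $\sqrt{\log}$ in (3) is replaced by a function of order $o(\log^{1/20})$.

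## 4 Heterogeneous unions and learning

We return to the convex union (1), and write $K^{(j)}=\operatorname{conv}\mathbb S_j$. Each component may now be charged either its local entropy or its Gaussian width.

**Corollary 2** *(Heterogeneous unions)* For any $\mathcal J\subseteq[m]$, let $G=\max_{j\notin\mathcal J}\mathfrak G(\mathbb S_j)+b\sqrt{\log(2m)}$, with $G=0$ if $\mathcal J=[m]$. Then both $h_{\overline{\mathbb S}}(C\varepsilon)$ and $k_{\overline{\mathbb S}}(C\varepsilon)$ are at most

$$C\sum_{j\in\mathcal J}\big(1+h_{K^{(j)}}(\varepsilon)\big)+C\,G^2/\varepsilon^2.$$

**Proof** Merge the components outside $\mathcal J$ into one convex set. By (2) and Sudakov's inequality, its entropy at scale $\varepsilon$ is at most $CG^2/\varepsilon^2$. So it suffices to treat $\mathcal J=[m]$.

By Theorem 1, each $K^{(j)}$ lies within distance $r=C\varepsilon$ of $E_j+T_j$. Here $E_j$ is a subspace, $T_j$ is finite, and $\dim E_j+\log|T_j|\le Ch_{K^{(j)}}(\varepsilon)$. Hence $\overline{\mathbb S}$ lies within $r$ of a union of $\prod_j|T_j|$ subspaces, each of dimension at most $D=\sum_j(1+\dim E_j)$.

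Consider a $4r$-separated set in a ball of radius $8r$. Those of its points that lie within $r$ of a given subspace project to a $2r$-separated set, so there are at most $9^D$ of them. This bounds $h_{\overline{\mathbb S}}(4r)$, and Theorem 3 bounds the dimension. □

**Example 2** *(Ensembles of stumps)* Let $K$ be the convex hull of the functions $\mathbf 1\{x\ge a\}$, with the empirical $L_2$ norm of any finite sample. Its members are monotone with values in $[0,1]$, so $h_K(\varepsilon)\le C/\varepsilon$ (van der Vaart and Wellner 1996, Theorem 2.7.5). The Gaussian width guarantee asks for dimension of order $\varepsilon^{-2}$. Corollary 1 shows that $O(\varepsilon^{-1}\log(1/\varepsilon))$ suffices.

Now consider estimating $\theta\in K$ from $\theta+Z/\sqrt n$. This model covers the mean of $n$ Gaussian observations. It also covers fixed-design regression with unit Gaussian noise over a convex class, such as a class of weighted ensembles. Write $\mathcal R_n(K)=\inf_{\hat\theta}\sup_{\theta\in K}\mathbb E|\hat\theta-\theta|^2$.

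**Corollary 3** *(Estimation and dimension reduction)* For every compact convex $K$ and every $n$,

$$c\,\mathcal R_n(K)\le\inf_{\varepsilon>0}\Big\{\varepsilon^2+\frac{k_K(\varepsilon)}n\Big\}\le C\,\mathcal R_n(K).$$

**Proof** Let $\tilde h(\varepsilon)=\sup_{\theta\in K}\log M(K\cap B(\theta,\varepsilon),\varepsilon/c_0)$, where $c_0$ is a large universal constant. Neykov (2022, Theorem 2.11) shows that $\mathcal R_n(K)$ is of the order of $\min\{\varepsilon_*,\operatorname{diam}K\}^2$, where $\varepsilon_*=\sup\{\varepsilon:n\varepsilon^2\le\tilde h(\varepsilon)\}$.

By (4), $h_K(\varepsilon/c_0)\le\tilde h(\varepsilon)\le Ch_K(\varepsilon/c_0)$. The function $h_K$ is non-increasing and vanishes beyond $\operatorname{diam}K$. So the risk is of the order of $\inf_\varepsilon\{\varepsilon^2+h_K(\varepsilon)/n\}$. Theorem 3 replaces $h_K$ by $k_K$. □

## 5 Relation to previous work and discussion

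Taking $\mathcal J=\emptyset$ in Corollary 2 gives the dimension $\varepsilon^{-2}(\max_j\mathfrak G(\mathbb S_j)^2+b^2\log 2m)$ that follows from Reeve et al. (2024). By (2) and (8), this dimension also suffices for a uniform error. Theorem 3 identifies when such a bound is of the right order for (3), namely when the local entropy is that large.

Proposition 1 separates convex hulls from finite sets. By Jain (2026), $n$ points of the unit ball can be mapped into $n/4$ dimensions with error $O(n^{-1/2})$. No map achieves this on the convex hull of the standard basis and the origin.

There are two limitations. First, the best exponent of the logarithm in (3) lies between $1/20$ and $1/2$, and we have not determined it. Second, our maps depend on the set and are nonlinear, and we give no efficient algorithm for finding them. The guarantees of Liaw et al. and Reeve et al. hold for a linear map drawn without looking at the data, so they remain the relevant ones when that is required.

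## 6 Conclusions

The dimension needed to preserve the distances of a convex set, in the sense of (3), equals its local entropy up to universal constants in scale and size. It is attained by keeping one subspace exactly and applying a corrected random projection to the rest. The same quantity governs estimation, so for convex unions the analogy between dimension reduction and learning extends to their optimal rates.

## Appendix

**Proof of Lemma 3** Let $T_\theta\phi(z)=\mathbb E\phi(\theta z+\sqrt{1-\theta^2}Z')$, and let $(Z_\theta,Z)$ be $\theta$-correlated. For Lipschitz $\phi,\chi$ we use the Gaussian covariance identity

$$\operatorname{Cov}\big(\phi(Z_\tau),\chi(Z)\big)=\int_0^\tau\mathbb E\langle\nabla\phi(Z_\theta),\nabla\chi(Z)\rangle\,d\theta.\tag{11}$$

If $u=\sum_ju_j$ is the Hermite expansion, then for $t\le1/2$,
$$\mathbb E\|T_t\nabla u\|_F^2=\sum_{j\ge1}jt^{2j-2}\|u_j\|_2^2\le\|u\|_2^2.$$
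This gives $\|J\|_F\le\|u\|_2$, and it shows that $F_t:=T_t\nabla u-J$ has $\mathbb E\|F_t\|_F^2\le\|u\|_2^2$. Likewise $\Gamma:=T_{1/2}\nabla y$ satisfies $\Gamma\succeq0$, $\mathbb E\Gamma=\Sigma$ and $\mathbb E\|\Gamma\|_F^2\le\|y\|_2^2$. By (11) and $T_\theta=T_{1/2}T_{2\theta}$, the quantity to be bounded equals

$$\int_0^\tau\big(\langle J,\Sigma\rangle+\mathbb E\langle F_{2\theta},\Gamma\rangle\big)\,d\theta.$$

Fix $0<t\le2\tau$ and write $F=F_t$, a symmetric matrix function of mean zero. We bound its moments by the semigroup method of Huang and Tropp (2021). We have

$$\partial_iF(z)=\frac t{\sqrt{1-t^2}}\,\mathbb E\big[Z'_i\,\nabla u(tz+\sqrt{1-t^2}Z')\big].$$

Bessel's inequality and $\|\nabla u\|\le2$ give $\sum_i|\partial_iF\,a|^2\le4t^2/(1-t^2)$ for unit vectors $a$. That is, $\sum_i(\partial_iF)^2\preceq17\tau^2\,\mathrm{Id}$ everywhere.

For $p\in\mathbb N$, apply (11) with correlation 1 to the entries of $F$ and $F^{2p+1}$:

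$$\mathbb E\operatorname{tr}F^{2p+2}=\int_0^1\mathbb E\sum_i\sum_{j=0}^{2p}\operatorname{tr}\big(B_i'F^jB_iF^{2p-j}\big)\,d\theta.$$

Here $F=F(Z)$, $B_i=\partial_iF(Z)$ and $B'_i=\partial_iF(Z_\theta)$. In an eigenbasis of $F$, the AM–GM inequality bounds the sum over $j$ by $\frac{2p+1}2\operatorname{tr}\big((B_i^2+B_i'^2)F^{2p}\big)$. Therefore $\mathbb E\operatorname{tr}F^{2p+2}\le17(2p+1)\tau^2\,\mathbb E\operatorname{tr}F^{2p}$. By induction,

$$\mathbb E\operatorname{tr}F^{2q+2}\le(51q\tau^2)^q\|u\|_2^2.$$

Let $F^+$ be the part of $F$ on its eigenvalues above $1/8$. Then
$$\mathbb E\|F^+\|_F^2\le64^q\,\mathbb E\operatorname{tr}F^{2q+2}\le e^{-2q}\|u\|_2^2,$$
because $64\cdot51/200^2<e^{-2}$. Since $\Gamma\succeq0$, we have $\langle F,\Gamma\rangle\le\frac18\operatorname{tr}\Gamma+\|F^+\|_F\|\Gamma\|_F$. Take expectations and integrate over $\theta$. □

**Proof of Proposition 1** Suppose that $\operatorname{err}_f\le\varepsilon=\lambda/\sqrt n$. We may assume that $1\le\lambda\le\log n$ and $f(0)=0$. By polarisation,

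$$|\langle f(x),f(y)\rangle-\langle x,y\rangle|\le2\varepsilon(|x|+|y|+\varepsilon)\le6\varepsilon.\tag{12}$$

Put $T=\lfloor(\frac1{20}\log n)^{1/5}\rfloor$, $s=T^2$ and $a_i=f(e_i)$. For $X\in[n]^s$ let

$$\Phi(X)=f\Big(\frac1s\sum_le_{X_l}\Big),\qquad A(X)=\frac1s\sum_la_{X_l}.$$

Call a law $\mu$ on $[n]$ flat if $\max_i\mu(i)\le n^{-9/10}$, and write $\bar a_\mu=\int a_i\,d\mu(i)$. Expanding squares and using (12) gives, for all $X$ and all flat $\mu$,

$$|\Phi(X)-A(X)|^2\le C\varepsilon,\qquad|\bar a_\mu|^2\le C\varepsilon,\qquad\Big|\int\Phi\,d\mu^{\otimes s}\Big|^2\le C\varepsilon/T.\tag{13}$$

For the last bound, two independent $s$-tuples have $2s$ distinct entries, except with probability at most $2s^2n^{-9/10}$. When they do, the corresponding points of $K_n$ are orthogonal and have norm $1/T$.

*A stable law.* We use an energy increment, as in Frieze and Kannan (1999). For $0\le t\le T$, let $v_t$ be the supremum of $\mathbb E|\bar a_\mu|^2$ over random laws $\mu$ with uniform mean and $\mu\le3^{ts^2}/n$. Such laws are flat, so $0\le v_0\le\dots\le v_T\le C\varepsilon$. Fix $t<T$ and a random law $\mu$ admissible for $t$ such that

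$$v_{t+1}-\mathbb E|\bar a_\mu|^2\le C\varepsilon/T.\tag{14}$$

*A coupling.* Let $S(i,j)=\langle a_i,a_j\rangle/\varepsilon$ for $i\ne j$, and $S(i,i)=0$. Given $\mu$, draw $X\sim\mu^{\otimes s}$. Starting from the uniform law $\nu_0$, define

$$\nu_{l+1}(j)=\big(1+S_l(X_{l+1},j)/48\big)\,\nu_l(j).$$

Here $S_l$ is $S$ centred in both variables with respect to $\mu\otimes\nu_l$, so $|S_l|\le24$. Given $\mu$, the sequence $\nu_0,\dots,\nu_s$ is a martingale of flat probability laws. Draw $Y\sim\nu_s^{\otimes s}$, and set
$$Q=\mathbb E\langle A(X)-\bar a_\mu,A(Y)\rangle.$$

*Lower bound on $Q$.* The martingale property and the centring give

$$Q=\frac1s\sum_{l<s}\mathbb E\langle a_{X_{l+1}}-\bar a_\mu,\bar a_{\nu_{l+1}}\rangle=\frac\varepsilon{48s}\sum_{l<s}\mathbb E\iint S_l^2\,d\mu\,d\nu_l+O(n^{-9/10}),$$

where the error term comes from the diagonal $i=j$.

Let $\bar S(i,j)=n^2\,\mathbb E[\mu(i)\nu_l(j)S_l(i,j)]$. Since $\mathbb E[\mu\otimes\nu_l]$ is uniform, Jensen's inequality gives $\mathbb E\iint S_l^2\,d\mu\,d\nu_l\ge\|\bar S\|_F^2/n^2$. Also, $S-\bar S$ is an average of matrices of rank at most 2 with entries $O(n^{1/5})$, so its nuclear norm is $O(n^{6/5})$.

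Let $\Pi$ project onto the kernel of the Gram matrix $(\langle a_i,a_j\rangle)$. Its rank is at least $3n/4$, so
$$\varepsilon\langle\Pi,S\rangle=-\sum_i\Pi_{ii}|a_i|^2\le-n/2.$$
Hence $\sqrt n\,\|\bar S\|_F\ge|\langle\Pi,\bar S\rangle|\ge n^{3/2}/(3\lambda)$. This proves $Q\ge c\varepsilon/\lambda^2$.

*Upper bound on $Q$.* Write

$$Q=\mathbb E\langle\Phi(X),\Phi(Y)\rangle+\mathbb E\langle A(X)-\Phi(X)-\bar a_\mu,\Phi(Y)\rangle+\mathbb E\langle A(X)-\bar a_\mu,A(Y)-\Phi(Y)\rangle.$$

The first term is at most $C\varepsilon/T$, by (12) and flatness, as in (13). The second is at most $C\varepsilon/\sqrt T$, by conditioning on $(\mu,X)$ and using (13).

For the third, the density of $Y$ given $(\mu,X)$ with respect to the uniform law lies between $2^{-s^2}$ and $(3/2)^{s^2}$. So the law $\mu_l'$ of $X_l$ given $(\mu,Y)$ is at most $3^{s^2}\mu$, and it is admissible for $t+1$. By (14),

$$\mathbb E|\bar a_{\mu'_l}-\bar a_\mu|^2=\mathbb E|\bar a_{\mu_l'}|^2-\mathbb E|\bar a_\mu|^2\le C\varepsilon/T.$$

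Conditioning on $(\mu,Y)$ and using (13) bounds the third term by $C\varepsilon/\sqrt T$.

The two bounds on $Q$ give $\lambda^2\ge c\sqrt T$, that is, $\lambda\ge c(\log n)^{1/20}$. □

## List of symbols

| Symbol | Meaning |
|---|---|
| $\overline{\mathbb S}$ | Convex union of $\mathbb S_1,\dots,\mathbb S_m$ |
| $\mathfrak G(S)$ | Gaussian width |
| $M(S,r)$ | Packing number at scale $r$ |
| $h_K(r)$ | Local entropy at scale $r$ |
| $\operatorname{err}_f(x,y)$ | Additive error of $f$ on the pair $x,y$ |
| $k_K(\varepsilon)$, $k_K^\infty(\varepsilon)$ | Least dimension for (3), and for uniform error $\varepsilon$ |
| $\mathcal I(V)$ | Mutual information $I(V;V+Z)$ |
| $\mathcal R_n(K)$ | Minimax squared risk over $K$ |

## References

Aizenman, M., Sims, R., & Starr, S. L. (2003). Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Physical Review B, 68*, 214403.

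Alon, N. (2003). Problems and results in extremal combinatorics I. *Discrete Mathematics, 273*, 31–53.

Alon, N., & Klartag, B. (2017). Optimal compression of approximate inner products and dimension reduction. In: FOCS.

Bakry, D., Gentil, I., & Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Bartal, Y., Recht, B., & Schulman, L. J. (2011). Dimensionality reduction: Beyond the Johnson–Lindenstrauss bound. In: SODA.

Bizeul, P. (2026). Optimal MM\* bounds for convex bodies. arXiv:2607.29458.

Cohen, A., DeVore, R., Petrova, G., & Wojtaszczyk, P. (2022). Optimal stable nonlinear approximation. *Foundations of Computational Mathematics, 22*.

Eldan, R., & Lehec, J. (2014). Bounding the norm of a log-concave vector via thin-shell estimates. In: Geometric Aspects of Functional Analysis. Springer.

Frieze, A., & Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica, 19*, 175–220.

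Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: Geometric Aspects of Functional Analysis. Springer.

Gottlieb, L.-A., & Krauthgamer, R. (2015). A nonlinear approach to dimension reduction. *Discrete & Computational Geometry, 54*.

Huang, D., & Tropp, J. A. (2021). Nonlinear matrix concentration via semigroup methods. *Electronic Journal of Probability, 26*.

Jain, V. (2026). The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782.

Klartag, B., & Mendelson, S. (2005). Empirical processes and random projections. *Journal of Functional Analysis, 225*, 229–245.

Larsen, K. G., & Nelson, J. (2017). Optimality of the Johnson–Lindenstrauss lemma. In: FOCS.

Liaw, C., Mehrabian, A., Plan, Y., & Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In: Geometric Aspects of Functional Analysis, pp. 277–299. Springer.

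Mahabadi, S., Makarychev, K., Makarychev, Y., & Razenshteyn, I. (2018). Nonlinear dimension reduction via outer bi-Lipschitz extensions. In: STOC.

Milman, V. D., & Szarek, S. J. (2000). A geometric lemma and duality of entropy numbers. In: Geometric Aspects of Functional Analysis. Springer.

Narayanan, S., & Nelson, J. (2019). Optimal terminal dimensionality reduction in Euclidean space. In: STOC.

Neykov, M. (2022). On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.

OpenAI (2026). A doubling Hilbert subset with no finite-dimensional bi-Lipschitz embedding. Preprint, github.com/openai/math.

Palomar, D. P., & Verdú, S. (2006). Gradient of mutual information in linear vector Gaussian channels. *IEEE Transactions on Information Theory, 52*, 141–154.

Paouris, G., & Pathak, R. (2026). Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522.

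Pisier, G. (1989). A new approach to several results of V. Milman. *Journal für die reine und angewandte Mathematik, 393*, 115–131.

Reeve, H. W. J., Kabán, A., & Bootkrajang, J. (2024). Heterogeneous sets in dimensionality reduction and ensemble learning. *Machine Learning, 113*, 1683–1704.

Schütt, C. (1984). Entropy numbers of diagonal operators between symmetric Banach spaces. *Journal of Approximation Theory, 40*, 121–128.

van der Vaart, A. W., & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
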